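# Phase transitions in tuning parameter selection for penalized empirical likelihood with proportionally many parameters

Claude

*Autonomous unpublished manuscript*

**Summary.** The generalized information criterion (GIC) is known to tune penalized empirical likelihood consistently in linear regression when $p=o(n^{1/2})$, under conditions that include an assumed lower bound on the deviance of underfitted models. We study the criterion when $p/n\to\kappa\in(0,1/2)$. The predictors are Gaussian, the errors are independent of them with a law $F$ that has finite variance and no atom at zero, and the true model has size $d=o(n)$. We find the limit of the deviance and show that consistency is governed by the sign of an index $\Gamma(\kappa,F)$. If $\Gamma>0$, minimizing the GIC over all models recovers the true one whenever its penalty satisfies $d+\log p\ll C_n\ll n\beta_{\min}^2$. The same holds along the SCAD path if also $d^2\log n=O(n)$. If $\Gamma<0$, no penalty sequence makes the minimizer over all models consistent for every signal, and maximum empirical likelihood is inconsistent even when the true model is known. Gaussian errors have $\Gamma>0$ for every $\kappa<1/2$. In contrast, for any compact subinterval of $(0,1/2)$ there is a finite normal scale mixture with $\Gamma<0$ throughout that subinterval and $\Gamma>0$ near both $0$ and $1/2$. Adding irrelevant predictors can therefore destroy consistency, and adding more can restore it.

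## 1. Introduction

Empirical likelihood (EL) provides likelihood inference for a regression without a model for the errors (Owen, 1991). Tang and Leng (2010) combined it with the SCAD penalty of Fan and Li (2001), and proved an oracle property for the resulting penalized empirical likelihood (PEL) with a diverging number of predictors. Zheng and Wu (2020) proposed choosing the tuning parameter by a generalized information criterion, and proved that this choice identifies the true model. Other EL criteria are studied by Variyath et al. (2010), Ando and Sueishi (2019) and Chen et al. (2022).

The theorem of Zheng and Wu (2020) requires $p=o(n^{1/2})$. It also assumes, in their condition (E5), that every underfitted model has a deviance of order $n$. Two questions remain. How does EL actually rank a wrong model against the true one? For how many predictors is this ranking correct?

Existing expansions of the EL ratio stop well short of $p\asymp n$. Even at the true parameter, they reach $p=o(n^{1/2})$ in Chen et al. (2009) and nearly $n^{2/3}$ in Shen and Xu (2026). Chang et al. (2018) allow much larger dimensions, but do so by penalizing the Lagrange multiplier, which changes the likelihood. The unmodified likelihood meets the convex hull obstruction only at $p=n/2$ (Tsao, 2004). The literature on many moment conditions gives some reason to trust it until then. The noise from many moments can move the minimum of a method of moments criterion away from the truth (Han and Phillips, 2006), whereas generalized EL escapes this effect when the number of moments grows slowly enough (Newey and Windmeijer, 2009).

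We answer both questions for Gaussian predictors, independent errors, sparse true models and $p/n\to\kappa\in(0,1/2)$. At distance $t$ from the true coefficient, the negative log EL ratio divided by $n$ converges to a deterministic value $D_\kappa(t)$. The GIC with a suitable penalty is consistent if this curve grows at least quadratically away from $t=0$, and it fails if the curve falls below $D_\kappa(0)$ anywhere. We prove that both cases occur in correctly specified models with smooth, symmetric, light-tailed errors, and that the dependence on $\kappa$ need not be monotone.

The limit is obtained by the comparison method of Gordon (1988), developed for random convex programs by Stojnic (2009) and Thrampoulidis et al. (2015), together with the kinematic formula of Amelunxen et al. (2014). Our formulation through empirical distributions is close in spirit to Montanari and Zhou (2022). Such a limit has an error of $o(n)$, whereas the GIC may compare models on a scale barely above $\log p$. The main technical step transfers information from the first scale to the second.

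Section 2 defines the curve and states the main theorems. Section 3 determines the sign of the index in examples, and Section 4 discusses the limits of the results. The proofs are in the Appendix.

## 2. GIC for penalized empirical likelihood in proportional dimension

### 2.1. Penalized empirical likelihood for the linear model

Let
$$Y_i=X_i^T\beta_0+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
with $X_i\in\mathbb R^p$. The true model $\alpha_0$ is the support of $\beta_0$. Its size is $d$, and $\beta_{\min}=\min_{j\in\alpha_0}|\beta_{0j}|$. Put $\rho(w)=w-1-\log w$. The negative log EL ratio is
$$\ell_c(\beta)=\min\Big\{\sum_{i=1}^n\rho(w_i):\ w_i>0,\ \sum_{i=1}^n w_iX_i(Y_i-X_i^T\beta)=0\Big\},\tag{2}$$
with $\min\emptyset=\infty$. The constraint is homogeneous, so the optimal weights sum to $n$, and (2) agrees with Owen's definition.

The PEL estimator $\hat\beta_\tau$ is any global minimizer of
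$$\ell_p(\beta)=\ell_c(\beta)+n\sum_{j=1}^p p_\tau(|\beta_j|),$$
and $\alpha_\tau$ is its support. Here $p_\tau$ is the SCAD penalty with a fixed $a>2$. It is continuous and nondecreasing, equals $\tau x$ on $[0,\tau]$, and equals $(a+1)\tau^2/2$ on $[a\tau,\infty)$. We write $\hat\beta^\star_\alpha$ for a minimizer of $\ell_c$ among vectors vanishing outside $\alpha$. These minimizers exist, because a sublevel set of $\ell_c$ is the image of a compact set of weights under weighted least squares.

### 2.2. The GIC and the deviance curve

The criterion of Zheng and Wu (2020) is
$$\mathrm{GIC}(\beta)=2\ell_c(\beta)+C_n\,df_\beta,\qquad \mathrm{GIC}(\tau)=\mathrm{GIC}(\hat\beta_\tau),$$
where $df_\beta$ counts the nonzero coordinates of $\beta$. Let $\hat\alpha$ be the support of a minimizer of $\mathrm{GIC}(\beta)$ over $\mathbb R^p$. Let $\hat\tau$ minimize $\mathrm{GIC}(\tau)$ over $\tau>0$, up to an additive error of at most 1.

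To describe the limit of $\ell_c$, take independent variables $\epsilon\sim F$ and $Z,G\sim N(0,1)$, and put $r_t=\epsilon-tZ$. Write $\|V\|=(\mathrm EV^2)^{1/2}$. Call a random variable $W>0$ *feasible at* $(\kappa,t)$ if $V=Wr_t$ is square integrable and
$$\mathrm E(VZ)=0,\qquad \mathrm E(VG)\ge\sqrt\kappa\,\|V\|.\tag{3}$$
We allow $W$ to depend on additional randomness, and call $\mathrm E\rho(W)$ its cost. Define
$$D_\kappa(t)=\inf\{\mathrm E\rho(W):W\text{ feasible at }(\kappa,t)\},\qquad 
\Gamma(\kappa,F)=\inf_{t>0}\frac{D_\kappa(t)-D_\kappa(0)}{t^2}.$$

In this convex problem, $Z$ represents the predictor in the direction $\beta-\beta_0$ and $r_t$ represents the residual. The equality in (3) is the estimating equation in that direction. The inequality replaces the other $p-1$ equations.

By Lemma A1 in the Appendix, $D_\kappa(t)<\infty$ exactly when
$$\kappa<H(t):=\min_{b\in\mathbb R}\mathrm E(G+bZ\,\mathrm{sign}\,r_t)_+^2.\tag{4}$$
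This has the form of the separation boundary of Candès and Sur (2020). We have $H(0)=1/2$, and $H(t)\to0$ as $t\to\infty$ because $Z\,\mathrm{sign}\,r_t\to-|Z|$.

### 2.3. Theoretical properties

We use the following assumptions, and write $\|b\|_\Sigma^2=b^T\Sigma b$.

(A1) The $X_i$ are i.i.d. $N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in a fixed interval $[C_1,C_2]\subset(0,\infty)$.

(A2) The $\epsilon_i$ are i.i.d. and independent of the $X_i$. Their law $F$ is fixed and has mean zero, finite variance and no atom at zero.

(A3) $p/n\to\kappa\in(0,1/2)$ and $d=o(n)$.

(A4) $C_n/(d+\log p)\to\infty$ and, if $d\ge1$, $n\beta_{\min}^2/C_n\to\infty$.

No assumption is made on the deviance of underfitted models. When $d=O(\log p)$, (A4) covers the choice $C_n=\log n\log\log p$ used by Zheng and Wu (2020), provided $\beta_{\min}^2\gg C_n/n$.

**Theorem 1:** Suppose that (A1)–(A4) hold and $\Gamma(\kappa,F)>0$.

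(a) With probability tending to 1, every $\beta$ with $\mathrm{GIC}(\beta)\le \mathrm{GIC}(\beta_0)+1$ has support $\alpha_0$. Uniformly over these $\beta$, we have $\|\beta-\beta_0\|_\Sigma^2=O_p\{(d+1)/n\}$. In particular, $P(\hat\alpha=\alpha_0)\to1$.

(b) If also $d^2\log n=O(n)$, then $P(\alpha_{\hat\tau}=\alpha_0)\to1$ and $\hat\beta_{\hat\tau}$ attains the same rate.

**Theorem 2:** Suppose that (A1)–(A3) hold and $\Gamma(\kappa,F)<0$. There are constants $c_*,t_*>0$ with the following properties.

(a) For every deterministic sequence $C_n\ge0$, there is a fixed $b\ge0$ such that $\liminf P(\hat\alpha=\alpha_0)=0$ when $\beta_0=(b\Sigma_{11}^{-1/2},0,\dots,0)^T$.

(b) For every $\beta_0$ with $d\ge1$, $P(\|\hat\beta^\star_{\alpha_0}-\beta_0\|_\Sigma>c_*)\to1$.

(c) If $\|\beta_0\|_\Sigma=t_*$, then with probability tending to 1 no $\tau>0$ satisfies both $\alpha_\tau=\alpha_0$ and $\|\hat\beta_\tau-\beta_0\|_\Sigma\le c_*$.

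The proofs rest on two lemmas. Let
$$\mathcal C(\eta)=\{\Delta\in\mathbb R^p:\|\Delta\|_1^2\le\eta n\|\Delta\|_\Sigma^2\}.$$
This cone contains every vector with at most $C_1\eta n$ nonzero coordinates.

**Lemma 1:** Suppose that (A1)–(A3) hold, and fix $t\ge0$.

(a) If $\beta$ is deterministic and $\|\beta-\beta_0\|_\Sigma=t$, then $\ell_c(\beta)/n\to D_\kappa(t)$ in probability.

(b) If $l<D_\kappa(t)$, there is $\eta>0$ such that, with probability tending to 1, $\ell_c(\beta_0+\Delta)>nl$ for all $\Delta\in\mathcal C(\eta)$ with $|\|\Delta\|_\Sigma-t|\le\eta$.

(c) There is $\eta>0$ such that, with probability tending to 1, $\ell_c(\beta_0+\Delta)=\infty$ for all $\Delta\in\mathcal C(\eta)$ with $\|\Delta\|_\Sigma\ge1/\eta$.

Lemma 1 is enough for Theorem 2. For Theorem 1 we need a bound that remains informative at distance $n^{-1/2}$. Put $S=-\nabla\ell_c(\beta_0)$, which exists with probability tending to 1.

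**Lemma 2:** Suppose that (A1)–(A3) hold. Let $\Gamma'<\Gamma(\kappa,F)$ and $\delta_n\to0$. With probability tending to 1, for all $\Delta\in\mathcal C(\delta_n)$,
$$\ell_c(\beta_0+\Delta)-\ell_c(\beta_0)\ge-S^T\Delta+\Gamma'n\|\Delta\|_\Sigma^2-\sqrt n\,\|\Delta\|_1.\tag{5}$$

For $\Gamma'>0$, this is a restricted strong convexity inequality of the kind used by Negahban et al. (2012). We prove it by contradiction. If (5) failed at a very small $\Delta$, the corresponding change in the EL weights could be magnified. After a repair, the magnified weights would violate the lower bound $D_\kappa(s)$ at a small fixed distance $s$. Since $\|S\|_\infty=O_p(\sqrt{n\log p})$, (5) shows that $k$ irrelevant predictors lower $\ell_c$ by at most $O_p(d+k\log p)$, which the penalty outweighs.

## 3. Examples

A *normal scale mixture* here means the law of $\sigma N$, where $N\sim N(0,1)$ and $\sigma$ is an independent variable with values in a compact subset of $(0,\infty)$.

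**Theorem 3:**

(a) If $F$ is a centered normal law, then $\Gamma(\kappa,F)>0$ for every $\kappa\in(0,1/2)$.

(b) If $F$ is a normal scale mixture, there is $\eta>0$ such that $\Gamma(\kappa,F)>0$ for $\kappa\in(0,\eta)\cup(1/2-\eta,1/2)$.

(c) For every compact $\mathcal K\subset(0,1/2)$, there is a finite normal scale mixture $F$ with $\Gamma(\kappa,F)<0$ for all $\kappa\in\mathcal K$. Two components suffice when $\mathcal K$ is a single point.

### 3.1. Example 1: Gaussian errors

By Theorem 3(a), Theorem 1 applies to Gaussian errors at every $\kappa$ below the convex hull limit $1/2$.

Lemma 1 also shows why a lower bound on the underfitted deviance has to be derived. Let $F$ have unbounded support and fix $t>0$. The event $A=\{r_tZ>M\}$ has positive probability for every $M$. Put $W_0=1+b1_A$, where $b\,\mathrm E(r_tZ1_A)=t$. Then $\mathrm E(W_0r_tZ)=0$, and the cost of $W_0$ is at most $t/M$. For any small $s>0$, the weight $W_0\{1+s\,\mathrm{sign}(r_tG)\}$ is feasible once $\kappa$ is small enough. Hence $D_\kappa(t)\to0$ as $\kappa\to0$.

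Appending predictors can only increase $\ell_c(0)$. For Gaussian predictors with $p=o(n)$ and $\|\beta_0\|_\Sigma=t$, it follows that $\ell_c(0)=o_p(n)$. Condition (E5) of Zheng and Wu (2020) therefore fails in this setting, which includes Gaussian errors. Related degeneracies of misspecified EL appear in Schennach (2007) and Ghosh and Chaudhuri (2019).

### 3.2. Example 2: contaminated errors

Take the mixture given by Theorem 3(c) for $\mathcal K=[0.01,0.49]$, and a fixed sparse signal. Under (A1)–(A4), the GIC yields the true model and a root-$n$ consistent estimate when $\kappa$ is close enough to $0$. For every $\kappa\in[0.01,0.49]$, maximum EL is inconsistent even within the true model, although least squares within that model is root-$n$ consistent. If independent noise predictors are appended until $\kappa$ is close enough to $1/2$, selection and estimation are consistent again.

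The mechanism is visible with two components. Suppose that a fraction $\pi<2\kappa$ of the errors are much larger than the rest. These observations are too few to balance $p$ estimating equations among themselves, so at $\beta_0$ they must receive very small weights. A wrong coefficient adds noise to the small residuals and permits much more even weights. EL then prefers the wrong coefficient. Near $\kappa=1/2$, however, the constraints are barely feasible at $\beta_0$, and the imbalance created by a wrong coefficient costs more than it saves.

## 4. Discussion

When $p$ is proportional to $n$, correct moment conditions do not guarantee that EL ranks sparse models correctly. Under (A1)–(A3), the sign of $\Gamma$ decides the matter, except in the boundary case $\Gamma=0$, which we leave open.

Our results do not contain the theorem of Zheng and Wu (2020), which allows non-Gaussian predictors and does not require $C_n\gg d$. Gaussianity is essential to our proofs, and the model has no intercept. The results concern global minimizers and do not address their computation. We also do not know how many times $\Gamma(\cdot,F)$ can change sign.

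## 5. Appendix

Let $X$ be the $n\times p$ design matrix, $X_J$ its rows in $J$, $\boldsymbol\epsilon$ the error vector, and $\mathcal N=\{v:X^Tv=0\}$. We write $|\cdot|$ for Euclidean norm or cardinality, and $\circ$ for the coordinatewise product. The positive constants $c,C$ may change from line to line.

Two properties of $\rho$ are used repeatedly. First, $\rho(1+x)\ge c\min(x^2,|x|)$. Second, a bound on the average of $\rho(w_i)$ confines all but an arbitrarily small fraction of the $w_i$ to a compact subset of $(0,\infty)$.

We need four known results. Below, $\gamma$ is a standard normal vector in $\mathbb R^n$, $A$ is an $m\times n$ standard normal matrix, and $x>0$.

(T1) *Gaussian concentration.* A 1-Lipschitz function of $\gamma$ exceeds its median by $x$ with probability at most $e^{-x^2/2}$. Its mean and median differ by at most 1.

(T2) *Gordon (1988).* For a closed subset $T$ of the unit sphere, $\min_{v\in T}|Av|>\sqrt{m-1}-\mathrm E\sup_{v\in T}\gamma^Tv-x$ with probability at least $1-e^{-x^2/2}$.

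(T3) *Davidson and Szarek (2001).* With probability at least $1-2e^{-x^2/2}$, the singular values of $A$ are within $\sqrt{\min(m,n)}+x$ of $\sqrt{\max(m,n)}$.

(T4) *Amelunxen et al. (2014, Theorem I and Proposition 2.4).* For a closed convex cone $K$, put $\mathrm{sdim}\,K=\mathrm E(\sup_{v\in K,|v|\le1}\gamma^Tv)^2$. If $\mathrm{sdim}\,K\ge m+x\sqrt n$, then $\ker A$ meets $K\setminus\{0\}$ with probability at least $1-4e^{-x^2/8}$.

**Lemma A1:** In (3) and (4), replace $r_t$ by any square integrable $r$ such that $r\ne0$ almost surely, $rZ$ takes both signs with positive probability, and $(r,Z)$ is independent of $G$. A feasible weight exists if and only if $\kappa<H$. In that case the infimum of the cost is finite. It is approached by feasible functions of $(r,Z,G)$ that are bounded away from $0$ and $\infty$ and satisfy the inequality in (3) strictly.

*Proof.* By Jensen's inequality, conditioning $V$ on $(r,Z,G)$ preserves feasibility and does not increase the cost. Put $G'=G\,\mathrm{sign}\,r$ and $\xi=Z\,\mathrm{sign}\,r$, and let $b$ attain the minimum in (4). If $W$ is feasible, then
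$$\sqrt\kappa\|V\|\le \mathrm E\{|V|(G'+b\xi)\}<\mathrm E\{|V|(G'+b\xi)_+\}\le\sqrt H\|V\|.$$
Conversely, let $\kappa<H$ and $W_1=(G'+b\xi)_+/|r|$. The first-order condition for $b$ shows that $V=W_1r$ satisfies $\mathrm E(VZ)=0$ and $\mathrm E(VG)=\sqrt H\|V\|$.

Suppose that $W\ge0$ satisfies (3) with strict inequality. Truncate it to $[1/M,M]$, and multiply it by $1+s1\{rZ>0\}$, with $s$ chosen to restore the equality in (3). As $M\to\infty$, we have $s\to0$, the new $V$ converges in $L^2$ to the old one, and the limiting cost is at most $\mathrm E\rho(W)$. Applied to $W_1$, this gives a strictly feasible $W_2$ of finite cost. For any feasible $W$, apply it to $(1-\eta)W+\eta W_2$ and let $\eta\to0$. ∎

### Proof of Lemma 1

*Step 1: upper bound.* Let $l>D_\kappa(t)$, and take $W=\omega(r_t,Z,G)$ from Lemma A1 with cost below $l$. Write $\beta-\beta_0=t\theta$ with $\|\theta\|_\Sigma=1$, and put $z=X\theta$ and $r=\boldsymbol\epsilon-tz$. Then $\mathcal N=z^\perp\cap\ker A$, where $A$ is a $(p-1)\times n$ standard normal matrix independent of $(z,\boldsymbol\epsilon)$.

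Let $K$ be the cone generated by
$$\Big\{w\circ r:\ \sum_i\rho(w_i)\le nl,\ z^T(w\circ r)=0\Big\}.$$
This set is compact and convex and omits zero, so $K$ is a closed convex cone. Take an independent $\gamma$ and the weights $\omega(r_i,z_i,\gamma_i)$. Correct them by a factor $1+o_p(1)$ on $\{i:r_iz_i>0\}$, as in Lemma A1. By the law of large numbers, with probability tending to 1 this gives a nonzero $v\in K$ with $\gamma^Tv\ge\sqrt{\kappa_1n}|v|$, for a fixed $\kappa_1>\kappa$.

Thus, for some $\kappa_2>\kappa$, we have $\mathrm{sdim}\,K\ge\kappa_2n$ with probability tending to 1. By (T4), $P\{\ell_c(\beta)\le nl\}\to1$.

At $t=0$, removing the constraint involving $z$ enlarges the cone and makes it depend on $\boldsymbol\epsilon$ alone. Deleting one coordinate lowers its sdim by at most 1. By (T4) and a union bound, with probability tending to 1,
$$\text{all $n$ leave-one-out versions of $\ell_c(\beta_0)$ are at most $Cn$.}\tag{6}$$

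*Step 2: a uniform comparison.* Given $\boldsymbol\epsilon$, let $\mathcal T_n$ be the set of $(z,\gamma)\in\mathbb R^{2n}$ such that $\|z\|_4^4,\|\gamma\|_4^4\le4n$ and the empirical law of $(\epsilon_i,z_i,\gamma_i)$ is within Prokhorov distance $\eta_n$ of the law of $(\epsilon,Z,G)$. If $\eta_n\to0$ slowly enough, then $\mathcal T_n$ has Gaussian measure at least $3/4$ with probability tending to 1. On this event, the set $\mathcal Z_n$ of those $z$ whose section $\mathcal T_n(z)$ has measure at least $1/2$ itself has measure at least $1/2$.

We claim the following with probability tending to 1. For every $\theta$ with $\|\theta\|_\Sigma=1$ and $\delta:=\|\theta\|_1^2/n\le1$, and every $v\in\mathcal N$, there is $(z,\gamma)\in\mathcal T_n$ with
$$|X\theta-z|\le C\delta^{1/5}\sqrt n,\qquad \gamma^Tv\ge(\sqrt p-C\delta^{1/5}\sqrt n)|v|.\tag{7}$$

First fix $\theta$ and $x>2$, and let $z$ be a nearest point of $\mathcal Z_n$ to $X\theta$. By (T1), $|X\theta-z|\le x$ except with probability $e^{-x^2/2}$. Put
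$$T=\Big\{v:|v|=1,\ \sup_{\gamma\in\mathcal T_n(z)}\gamma^Tv\le\sqrt p-x\Big\}.$$
For a standard normal $\gamma$, the median of $\sup_{v\in T}\gamma^Tv$ is at most $\sqrt p-x$. Conditionally on $(X\theta,\boldsymbol\epsilon)$, (T1) and (T2) show that $\mathcal N$ meets $T$ with probability at most $e^{-(x-2)^2/2}$.

Now fix a dyadic $\delta\in[c/n,1]$ and consider all $\theta$ with $\|\theta\|_\Sigma=1$ and $\|\theta\|_1^2\le\delta n$. Keeping only the $\min(p,\lceil\delta^{1/2}n\rceil)$ largest coordinates changes $\theta$ by at most $\delta^{1/4}$. This set therefore has a $C\delta^{1/4}$-net of log cardinality at most
$$Cn\delta^{1/2}\log(e/\delta)\le Cn\delta^{2/5}.$$
Take $x$ to be a large multiple of $\delta^{1/5}\sqrt n$, and apply a union bound over the net and over $\delta$. Since $\|X\|_{\rm op}\le C\sqrt n$ with probability tending to 1, (7) follows.

*Step 3: a lower bound that ignores $o(n)$ observations.* Consider any sequence of samples satisfying (7). Suppose that $\|\theta\|_\Sigma=1$, $\|\theta\|_1^2=o(n)$, $t_n\to t<\infty$ and $|I|=o(n)$. Suppose also that $v\in\mathcal N$ satisfies $v_i=w_i(\epsilon_i-t_nX_i^T\theta)$, with $w_i>0$, for all $i\notin I$. We claim that
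$$\liminf\frac1n\sum_{i\notin I}\rho(w_i)\ge D_\kappa(t).\tag{8}$$

Pass to a subsequence on which the averages converge to their lower limit, which we may assume finite. Set $w_i=1$ on $I$, and take $(z,\gamma)$ from (7). The empirical laws of $(\epsilon_i,z_i,\gamma_i,w_i,v_i)$ are tight on $\mathbb R^3\times(0,\infty)\times\mathbb R$. For a large fixed $M$, tightness and $\|\gamma\|_4^4\le4n$ give
$$\gamma^Tv\le CMn+|v|\Big(\sum_{|v_i|>M}\gamma_i^2\Big)^{1/2}\le CMn+\tfrac12\sqrt{\kappa n}\,|v|.$$
With (7), this implies $|v|=O(\sqrt n)$. The products $v_iz_i$ and $v_i\gamma_i$ are then bounded in empirical $L^{4/3}$, and so are uniformly integrable.

Any weak limit $(\epsilon,Z,G,W,V)$ satisfies $V=Wr_t$. It has $\mathrm E(VZ)=0$ because $v^TX\theta=0$, and $\mathrm E(VG)\ge\sqrt\kappa\|V\|$ by (7) and Fatou's lemma. Thus $W$ is feasible, and Fatou's lemma gives (8).

Suppose instead that $t_n\to\infty$ and $I=\emptyset$. Almost surely $\boldsymbol\epsilon$ is outside the column space of $X$, so $v\neq0$, and we may normalize $|v|^2=n$. A weak limit of $(z_i,\gamma_i,v_i)$ has $VZ\le0$ and $\mathrm E(VZ)=0$, so $V=0$. But (7) gives $\mathrm E(VG)\ge\sqrt\kappa$. Hence no such sequence of weights exists.

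If (b) or (c) failed for every $\eta$, a diagonal choice would give a sequence contradicting these conclusions. For $\Delta=0$, take $\theta$ along a coordinate axis. Finally, by rotation invariance the law of $\ell_c(\beta)$ in (a) depends on $\beta$ only through $t$. We may therefore take $\beta-\beta_0$ along a coordinate axis, and (a) follows from (b) and Step 1. ∎

### Proof of Lemma 2

Let $w$ be the optimal weights at $\beta_0$ and $\lambda$ the Lagrange multiplier. Put
$$u=X\lambda,\qquad v=w\circ\boldsymbol\epsilon\in\mathcal N,\qquad g=w\circ u,\qquad m_i=1+|u_i|+|v_i|.$$
The first-order conditions give $1/w_i=1+\epsilon_iu_i$. Hence
$$w_i=1-u_iv_i\le m_i^2,\qquad 1/v_i=1/\epsilon_i+u_i,\qquad |g_i|\le m_i^3.$$
The dual form of (2) is $\ell_c(\beta)=\max_\lambda\sum_i\log\{1+(Y_i-X_i^T\beta)X_i^T\lambda\}$. By the implicit function theorem, $\ell_c$ is differentiable wherever it is finite and the rows with nonzero residual span $\mathbb R^p$. In particular, $S=X^Tg$.

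**Lemma A2:** For each $\zeta>0$, there are constants $c_0,C$ and events of probability at least $1-\zeta-o(1)$ on which (7) and the following hold.

(i) $\|X\|_{\rm op}\le C\sqrt n$, $\max_{i,j}|X_{ij}|\le C\sqrt{\log n}$, and $\max_j\sum_iX_{ij}^4\le Cn$.

(ii) Let $|J|\ge(1-c_0)n$. Then $|y|\le C|y_J|$ whenever $y$ lies in $\mathcal N$ or in the column space of $X$. For every $e\in\mathbb R^n$, there is $f$ supported on $J$ with $e-f\in\mathcal N$ and $\|f\|_\infty\le C|e|/\sqrt n$.

(iii) $\ell_c(\beta_0)=nD_\kappa(0)+o(n)$ and $\sum_im_i^{96}\le Cn$.

(iv) $\|S\|_\infty\le C\sqrt{n\log p}$, $|S_{\alpha_0}|\le C\sqrt{nd}$, and $\|S\|_4^4\le Cn^3$.

*Proof.* Part (i) follows from (T1) and (T3).

For small $c_0$, (T3) and a union bound over subsets give $|X_Jb|\ge c\sqrt n|b|$ for all $|J|\ge(1-3c_0)n$, and $|X_I^Ty_I|\ge c\sqrt n|y_I|$ for all $|I|\le c_0n$. These imply the first assertion of (ii), since $X_{J^c}^Ty_{J^c}=-X_J^Ty_J$ for $y\in\mathcal N$. Removing the $\lceil c_0n\rceil$ largest entries of $X_Jb$ shows that $\|X_Jb\|_1\ge cn|b|$ when $|J|\ge(1-c_0)n$. By linear programming duality, the smallest possible $\|f\|_\infty$ is
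$$\sup_{b\ne0}e^TXb/\|X_Jb\|_1\le C|e|/\sqrt n.$$
This is a Kashin representation, as in Lyubarskii and Vershynin (2010).

The first assertion of (iii) is Lemma 1(a). For the second we leave out one observation, a device used in proportional asymptotics by El Karoui et al. (2013). Let $\tilde\lambda,\tilde v$ be the solution without observation $i$, with $\tilde v_i=0$. By (6), for a fixed $M$ the set $J$ of those $j\ne i$ with $|v_j|,|\tilde v_j|,|\epsilon_j|\in[1/M,M]$ has size at least $(1-c_0)n$. On $J$, the values $X_j^T\tilde\lambda$ are bounded, so $|\tilde\lambda|\le C$.

Put $a=X(\lambda-\tilde\lambda)$ and $y=v-\tilde v\in\mathcal N$. For $j\ne i$ we have $y_j=-v_j\tilde v_ja_j$ and $v_j\tilde v_j>0$. Since $a^Ty=0$, part (ii) yields
$$a_iv_i=\sum_{j\ne i}v_j\tilde v_ja_j^2\ge c(|a_J|^2+|y_J|^2)\ge c(a_i^2+v_i^2).$$
Thus $u_i=\xi_i+b_iv_i$, where $\xi_i=X_i^T\tilde\lambda$ and $c\le b_i\le C$. Positivity of $w_i$ gives $b_iv_i^2+\xi_iv_i<1$, so $m_i\le C(1+|\xi_i|)$. Since $X_i$ is independent of $\tilde\lambda$, we have $\mathrm E(|\xi_i|^{96}1\{|\tilde\lambda|\le C\})\le C$. Markov's inequality proves (iii).

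The vector $g$ depends on $X$ only through its column space. Hence the direction of $\Sigma^{-1/2}S$ is uniform on the sphere and independent of its length. That length is at most $Cn$ by (i) and (iii). The sub-Gaussian tails of the uniform law and Markov's inequality give (iv). ∎

Call the samples in these events *regular*. Since $\zeta$ is arbitrary, it suffices to argue deterministically along an arbitrary sequence of regular samples. The symbols $O$ and $o$ now refer to such a sequence, and we pass to subsequences freely.

For $\Delta\ne0$, put
$$\beta=\beta_0+\Delta,\quad t=\|\Delta\|_\Sigma,\quad h=X\Delta,\quad \delta=\frac{\|\Delta\|_1^2}{nt^2},\quad R=\ell_c(\beta)-\ell_c(\beta_0)+S^T\Delta.$$
We always have $|h|\le C\sqrt n\,t$ and $|S^T\Delta|\le Cnt$. By (iv) and Hölder's inequality, also
$$|S^T\Delta|\le\|S\|_4\|\Delta\|_1^{1/2}|\Delta|^{1/2}\le Cnt\delta^{1/4}.\tag{9}$$
We prove that (5) holds eventually along every sequence with $\delta\to0$.

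*Step 1: an exact remainder.* Given any $w_i'>0$, put $x_i=w_i'/w_i-1$ and
$$y_i=w_i'(\epsilon_i-h_i)-v_i=x_iv_i-(1+x_i)w_ih_i.$$
Using $u_iv_i=1-w_i$, we obtain
$$B_i:=\rho(1+x_i)-x_ig_ih_i=\rho(w_i')-\rho(w_i)+u_iy_i+g_ih_i.\tag{10}$$
From now on $w'$ denotes the optimal weights at $\beta$, and $u',v',g'$ the associated vectors. Then $y=v'-v\in\mathcal N$, so $R=\sum_iB_i$.

Let $\psi_i=\rho(1+x_i)1\{|g_ih_i|\le1/4\}$ and $\phi_i=m_i^8\min(h_i^2,|h_i|)$. For every $\eta>0$,
$$B_i\ge\tfrac12\psi_i-\eta y_i^2-C_\eta\phi_i.\tag{11}$$
If $|g_ih_i|\le1/4$, this follows from $\rho(1+x)-bx\ge b+\log(1-b)\ge-b^2$, applied with $b=2g_ih_i$. Otherwise $1/w_i<4|u_ih_i|$, so $\rho(w_i)\le m_i^2+4m_i|h_i|$. The second form in (10) then gives
$$B_i+\eta y_i^2\ge-C_\eta(m_i^2+m_i^3|h_i|),$$
and (11) follows because $1<4m_i^3|h_i|$.

We always have $\sum_i\phi_i\le Cnt$. If $\delta\le1$, then for every index set $I$,
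$$\sum_{i\in I}\phi_i\le Cnt^2\{(|I|/n)^{1/4}+\delta^{1/5}\}+Cnt\delta.\tag{12}$$
To see this, use (7) to write $h=t(z+e)$ with $\|z\|_4^4\le4n$ and $|e|^2\le Cn\delta^{2/5}$. The indices with $m_i\le\delta^{-1/40}$ contribute at most $2t^2\sum_Im_i^8z_i^2+2t^2\delta^{-1/5}|e|^2$, and Hölder's inequality bounds this by the first term of (12). The other indices contribute at most $|h|(\delta^2\sum_im_i^{96})^{1/2}\le Cnt\delta$.

*Step 2: stability of the weights.* Suppose that $t\to0$ and $R\le o(n)$, with no condition on $\delta$. Then $\ell_c(\beta)\le Cn$, so $v'$ is bounded outside at most $c_0n$ coordinates. Lemma A2(ii) gives $|y|^2\le Cn$. Summing (11), with $\eta$ arbitrarily small, shows that $\sum_i\psi_i=o(n)$.

Fix $M$ so that $J_0=\{i:w_i,|\epsilon_i|\in[1/M,M]\}$ has size at least $(1-c_0/2)n$. All but $o(n)$ indices in $J_0$ satisfy $|g_ih_i|\le1/4$, $|h_i|\le1/(2M)$ and $|x_i|\le1/2$. Since $u_i'=(1/w_i'-1)/(\epsilon_i-h_i)$, these indices satisfy
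$$y_i^2+(u_i'-u_i)^2\le C(\psi_i+h_i^2).$$
By Lemma A2(ii), $|y|^2+|u'-u|^2\le C(\sum_i\psi_i+nt^2)$. Summing (11) again, with a small fixed $\eta$, gives
$$c\Big(\sum_i\psi_i+|y|^2+|u'-u|^2\Big)\le R+Cnt^2+C\sum_i\phi_i.\tag{13}$$

As a consequence, along every sequence,
$$\ell_c(\beta)-\ell_c(\beta_0)\ge-O(nt).\tag{14}$$
This is immediate if $t$ is bounded away from zero or the left side is nonnegative. In the remaining case $R\le Cnt=o(n)$, and (13) applies.

*Step 3: the form of a violation.* Suppose that $\delta\to0$ and (5) fails, that is,
$$R+nt\sqrt\delta<\Gamma'nt^2.\tag{15}$$
Step 3 of the proof of Lemma 1, together with (9), excludes every limit of $t$ in $(0,\infty]$. Hence $t\to0$. By (12) and (13), $R\ge-Cnt^2-Cnt\delta$, so (15) forces $\delta=O(t^2)$. Therefore
$$\sum_i\psi_i+|y|^2=O(nt^2),\qquad \sum_{i\in I}\phi_i=o(nt^2)\ \text{ whenever }|I|=o(n).\tag{16}$$

Put $\tilde x=x/t$, $\tilde y=y/t$, $\tilde h=h/t$, and
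$$Q_i=\tilde x_i^2(1+v_i^2)+m_i^6\tilde h_i^2.$$
Outside $o(n)$ indices we have $\tilde x_i^2\le C\psi_i/t^2$, $|\tilde x_iv_i|\le|\tilde y_i|+2m_i^2|\tilde h_i|$ and $|\tilde h_i|\le|z_i|+1$. The sum of $Q_i$ over the indices satisfying these bounds is $O(n)$.

Along a subsequence, the empirical law of $Q_i$ thus converges to a law with finite mean. Choose $M_n\to\infty$ so slowly that $tM_n\to0$ and $n^{-1}\sum_iQ_i1\{Q_i\le M_n\}$ converges to that mean. Put $I=\{i:Q_i>M_n\}$. Then $|I|=o(n)$, and the $Q_i$ with $i\notin I$ are uniformly integrable.

By (11) and (16), $\sum_IB_i\ge-o(nt^2)$. Outside $I$, the $x_i$ tend to zero uniformly. Expanding $\rho$ in (10) and using (15), we get
$$\limsup\frac1n\sum_{i\notin I}\Big(\frac{\tilde x_i^2}2-\tilde x_ig_i\tilde h_i\Big)\le\Gamma'.\tag{17}$$

*Step 4: magnification.* Fix a small $s>0$. In this step, $o(s)$ and $o(s^2)$ refer to letting $n\to\infty$ first and then $s\to0$. For $i\notin I$, put
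$$x_i^*=s\tilde x_i1\{|\tilde x_i|\le s^{-1/2}\},\qquad y_i^*=x_i^*v_i-(1+x_i^*)w_is\tilde h_i.$$
For $i\in I$, put $y_i^*=s\tilde y_i$. The vector $e=s\tilde y-y^*$ vanishes on $I$, and elsewhere
$$e_i=s\tilde x_iv_i1\{|\tilde x_i|>s^{-1/2}\}+s(x_i^*-x_i)w_i\tilde h_i.$$
Uniform integrability and $|x_i^*|\le\sqrt s$ give $|e|/\sqrt n=o(s)$.

For a large fixed $M'$, the set $J=\{i\in J_0\setminus I:|\tilde h_i|\le M'\}$ has size at least $(1-c_0)n$. By Lemma A2(ii), there is $f$ supported on $J$ with $\|f\|_\infty=o(s)$ and $y^*+f\in\mathcal N$. For $i\in J$, add $f_i/\{w_i(\epsilon_i-s\tilde h_i)\}$ to $x_i^*$. This addition is uniformly $o(s)$, and it changes $y^*$ to $y^*+f$. We keep the notation $x^*,y^*$ for the corrected vectors.

Now $v+y^*\in\mathcal N$. For $i\notin I$, its coordinates are $w_i^*(\epsilon_i-s\tilde h_i)$, where $w_i^*=w_i(1+x_i^*)>0$. Identity (10) gives
$$\sum_{i\notin I}\rho(w_i^*)\le\ell_c(\beta_0)-\sum_{i\notin I}(u_iy_i^*+sg_i\tilde h_i)+\sum_{i\notin I}\{\rho(1+x_i^*)-sx_i^*g_i\tilde h_i\}.$$
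The middle sum is $o(n)$. Indeed, $u^Ty^*=0$, (9) gives $g^T\tilde h=o(n)$, and Lemma A2(iii) gives $|u_I|+|g_I|=o(\sqrt n)$.

For the last sum, note that $\max_{i\notin I}|x_i^*|\le2\sqrt s$ and $n^{-1}\sum_{i\notin I}(x_i^*-s\tilde x_i)^2=o(s^2)$. By (17), that sum is at most $n\{\Gamma's^2+o(s^2)\}$. Applying (8) at distance $s$ in the direction $\Delta/t$, we conclude that
$$D_\kappa(s)\le D_\kappa(0)+\Gamma's^2+o(s^2).$$
For small $s$, this contradicts $\Gamma'<\Gamma$. ∎

### Proof of Theorem 1

Fix $\Gamma'\in(0,\Gamma)$ and work along regular samples. Whenever $\delta\to0$, (5) and Lemma A2(iv) give
$$\ell_c(\beta)-\ell_c(\beta_0)\ge\Gamma'nt^2-C\sqrt{nd}\,t-C\sqrt{n\log p}\,\|\Delta_{\alpha_0^c}\|_1.\tag{18}$$

(a) Suppose that $\beta\neq\beta_0$ and $\mathrm{GIC}(\beta)\le\mathrm{GIC}(\beta_0)+1$. Then $df_\beta\le d+Cn/C_n=o(n)$, so $\delta\to0$. Let $\beta$ include $k$ irrelevant predictors and omit $k'$ relevant ones. Since $\|\Delta_{\alpha_0^c}\|_1\le C\sqrt k\,t$, (18) yields
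$$\Gamma'nt^2+C_n(k-k')\le1+C(d+k\log p).$$
We have $t^2\ge C_1k'\beta_{\min}^2$, so (A4) gives $\Gamma'nt^2/2\ge2C_nk'$ for large $n$. Hence
$$\tfrac12\Gamma'nt^2+C_n(k+k')\le1+C(d+k\log p).$$
By (A4), this forces $k=k'=0$ and $nt^2\le C(d+1)$.

(b) Choose $\tau$ by $n\tau^2=\min\{C_n,n/(d+1)\}$. Then
$$n\tau^2/(d+\log p)\to\infty,\qquad d\tau^2\le1,\qquad\text{and }\tau=o(\beta_{\min})\text{ if }d\ge1.$$
By (a), it suffices to show that $\beta=\hat\beta_\tau$ satisfies $\mathrm{GIC}(\beta)\le\mathrm{GIC}(\beta_0)$. We may assume that $\Delta\ne0$.

Put $\Pi=\sum_{j\notin\alpha_0}\tau\min(|\beta_j|,\tau)$. Relative to $\beta_0$, the penalty decreases only at those $j\in\alpha_0$ with $|\beta_j|<a\tau$. There are at most $\min(d,Ct^2/\beta_{\min}^2)$ such indices. Thus $\ell_p(\beta)\le\ell_p(\beta_0)$ implies
$$\ell_c(\beta)-\ell_c(\beta_0)+n\Pi\le\min\{O(n),o(nt^2)\}.\tag{19}$$
By (14) and $\ell_c(\beta_0)=O(n)$, we get $\Pi=O\{\min(t,1)\}$. At most $\Pi/\tau^2$ irrelevant coordinates exceed $\tau$ in absolute value, so
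$$\|\Delta_{\alpha_0^c}\|_1\le(\Pi+Ct\sqrt\Pi)/\tau.\tag{20}$$
It follows that $\|\Delta\|_1=O\{t(\sqrt d+1/\tau)\}=o(t\sqrt n)$, and so $\delta\to0$.

Since $\sqrt{n\log p}/\tau=o(n)$, combining (18)–(20) gives $nt^2+n\Pi=O(d)$. In particular, $t=o(\tau)$. All relevant coordinates therefore exceed $a\tau$ in absolute value, and all irrelevant ones are below $\tau$. The penalty at $\beta$ is then at least that at $\beta_0$, so $\ell_c(\beta)\le\ell_c(\beta_0)$.

It remains to show that the irrelevant coordinates vanish. The bounds above give $R\le S^T\Delta=O(d)$ and $nt\delta\le\sqrt n\|\Delta\|_1=O(d)$. By (12) and (13), the vector with entries $e_i=|y_i|+|u_i'-u_i|$ satisfies $|e|^2=O(d)$. Since $g_i=u_i(1-u_iv_i)$, and likewise for $g'_i$, we have $|g_i'-g_i|\le C(m_i^2e_i+e_i^3)$.

The residuals at $\beta$ are nonzero on all but $o(n)$ indices of $J_0$, so $\ell_c$ is differentiable at $\beta$, with gradient $-X^Tg'$. By Lemma A2 and $d^2\log n=O(n)$,
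$$\|X^Tg'\|_\infty=O\big(\sqrt{n\log p}+\sqrt{nd}+d^{3/2}\sqrt{\log n}\big)=o(n\tau).$$
If $0<|\beta_j|<\tau$, stationarity would require $|\partial_j\ell_c(\beta)|=n\tau$, which is impossible. Hence $\alpha_\tau=\alpha_0$ and $\mathrm{GIC}(\beta)\le\mathrm{GIC}(\beta_0)$. ∎

### Proof of Theorem 2

Choose $t_*>0$ and $l$ with $D_\kappa(t_*)<l<D_\kappa(0)$. By Lemma 1(b), there is $c_*>0$ such that, with probability tending to 1, $\ell_c(\beta)>nl$ for all $\beta$ vanishing outside $\alpha_0$ with $\|\beta-\beta_0\|_\Sigma\le c_*$.

If $d\ge1$, the true model contains a deterministic point at distance $t_*$ from $\beta_0$. By Lemma 1(a), $\ell_c<nl$ at that point with probability tending to 1, which proves (b). In (c), this point can be taken to be $0$, where the penalty vanishes for every $\tau$. This proves (c).

For (a), suppose first that $C_n/n\to0$ along a subsequence, and take $\beta_0=0$. Along that subsequence, a deterministic vector with one nonzero coordinate at distance $t_*$ has a smaller GIC than $0$ with probability tending to 1.

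Otherwise $C_n\ge4\eta n$ eventually, for some $\eta>0$. Put $D_*=\inf_tD_\kappa(t)<D_\kappa(0)$, and choose $b>0$ with $D_\kappa(b)<D_*+\eta$. For the corresponding $\beta_0$, Lemma 1 and compactness show that, with probability tending to 1, $\ell_c(0)<n(D_*+\eta)$ and $\ell_c>n(D_*-\eta)$ throughout the true model. The empty model then has a smaller GIC than every vector with support $\alpha_0$. ∎

### Proof of Theorem 3

Write $\epsilon=\sigma N$. Dividing a feasible weight of finite cost by its mean preserves feasibility and does not increase the cost. In proving lower bounds we may therefore assume that $\mathrm EW=1$.

*Step 1: reduction to $t=0$.* Let $W$ be feasible at $(\kappa,t)$ with finite cost $l$, and let $V=Wr_t$. Put
$$q=(1+t^2/\sigma^2)^{1/2},\qquad N'=\frac{\sigma N-tZ}{\sigma q},\qquad Z'=\frac{tN+\sigma Z}{\sigma q},\qquad Z''=\frac{\sigma Z'+tZ_0}{\sigma q},$$
where $Z_0$ is a new independent standard normal variable. Then $\epsilon'=\sigma N'$ has law $F$, and $(G,Z'')$ is a standard normal pair independent of $\epsilon'$. Also $V=W'\epsilon'$ with $W'=qW$.

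Since $Z=(\sigma Z'-tN')/(\sigma q)$, the constraint $\mathrm E(VZ)=0$ gives $\mathrm E(VZ'')=t\,\mathrm E(WN'^2)$. Some unit linear combination $G'$ of $G$ and $Z''$ therefore satisfies
$$\mathrm E(VG')\ge\sqrt{\kappa'}\|V\|,\qquad \kappa'=\kappa+t^2\{\mathrm E(WN'^2)\}^2/\|V\|^2.\tag{21}$$
At $t=0$ the equality in (3) can be met by taking a new independent $Z$. Thus $W'$ is feasible at $(\kappa',0)$, and $\kappa'<1/2$ by Lemma A1. Its cost is
$$\mathrm E\rho(W')=l+\mathrm E\{(q-1)W-\log q\}=l+\mathrm E\{(q-1)(W-1)\}+\mathrm E\rho(q),\tag{22}$$
where $0\le q-1\le Ct^2$.

Put $b=(\sqrt{\kappa'/\kappa}-1)\|V\|/\|\epsilon\|$. By the triangle inequality, $W'+b$ is feasible at $(\kappa,0)$. So is $(W'+b)/(1+b)$, and convexity of $\rho$ gives
$$\mathrm E\rho(W')\ge(1+b)D_\kappa(0).\tag{23}$$

*Step 2: small $\kappa$.* Put $\bar r=r_t/(1+t)$ and $\bar V=W\bar r$, and suppose that $l$ is below a small constant. Then $W$ is close to 1 in probability, so $\|\bar V\|\ge c$. For $U=G$ or $U=Z$,
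$$\mathrm E|(W-1)\bar rU|\le C\sqrt l+Cl^{9/16}\|\bar V\|.\tag{24}$$
To verify this, split according to the size of $W$.

- On $\{W\le2\}$, use $(W-1)^2\le C\rho(W)$ and the Cauchy–Schwarz inequality.
- On $\{2<W\le l^{-1/4}\}$, use $P(W>2)\le Cl$ and the bounded fourth moment of $\bar rU$.
- On $\{W>l^{-1/4}\}$, use $|(W-1)\bar r|\le|\bar V|$, $P(W>l^{-1/4})\le Cl^{5/4}$ and the twentieth moment of $U$.

As $\mathrm E(\bar rG)=0$, (3) and (24) give $\kappa\le Cl$. Hence $D_\kappa(0)\ge c\kappa$ for all $\kappa<1/2$. The weight $1+C\sqrt\kappa\,\mathrm{sign}(\epsilon G)$ shows that $D_\kappa(0)\le C\kappa$ for small $\kappa$.

Now let $\kappa$ be small and $l\le2D_\kappa(0)$. Since $l^{9/16}=o(\sqrt\kappa)$, (3) and (24) give $\|\bar V\|\le C$. Taking $U=Z$ gives
$$t/(1+t)=\mathrm E\{(W-1)\bar rZ\}\le C\sqrt\kappa.$$
Both $\|V\|$ and $\mathrm E(WN'^2)$ are thus between positive constants. By (21), $ct^2\le\kappa'-\kappa\le C\kappa$, and so $b\ge ct^2/\kappa$. Using (22), (23) and $\mathrm E|W-1|\le C\sqrt l$, we obtain
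$$l\ge D_\kappa(0)+ct^2-Ct^2(\sqrt\kappa+t^2)\ge D_\kappa(0)+ct^2/2.$$
For fixed $\kappa$, (4) shows that feasible weights exist only when $t\le T$ for some finite $T$. If $l>2D_\kappa(0)$, then $l-D_\kappa(0)\ge D_\kappa(0)t^2/T^2$. This proves $\Gamma>0$ for small $\kappa$.

*Step 3: bounds for $\kappa\ge\kappa_0>0$.* By (4), $t$ is bounded in terms of $\kappa_0$ and $F$. For every $M$, (3) gives both
$$\sqrt\kappa\|V\|\le M+\|V\|\,\|G1\{|V|>M\}\|$$
and
$$\sqrt\kappa\|V\|\le M\,\mathrm E|VN'|+\|V\|\,\|G1\{|G|>M|N'|\}\|.$$
Since $\mathrm EW=1$, the two events have uniformly small probability when $M$ is large. Also $\mathrm E(WN'^2)\ge c\,\mathrm E|VN'|$. Hence
$$\|V\|\le C,\qquad \kappa'-\kappa\ge ct^2,\tag{25}$$
with constants depending only on $\kappa_0$ and $F$.

*Step 4: Gaussian errors.* Fix $\kappa$. Now $q$ is constant, so $W$ itself is feasible at $(\kappa',0)$. The argument for (23) gives $l\ge(1+b/q)D_\kappa(0)$. If $l\le2D_\kappa(0)$, the bound on the cost implies $\|V\|\ge c$, and (25) gives $l\ge D_\kappa(0)+ct^2$. Larger $l$ are handled as at the end of Step 2. This proves (a).

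*Step 5: $\kappa$ near $1/2$.* Let $\nu=1/2-\kappa\le1/4$, $U=|V|/\|V\|$ and $G''=G'\mathrm{sign}\,\epsilon'$. By (21),
$$\sqrt\kappa\le \mathrm E(UG'')\le\|U1\{G''>0\}\|/\sqrt2,$$
so $\mathrm E(U^21\{G''\le0\})\le2\nu$. By Markov's inequality, $U^2\le8\nu$ with probability at least $1/4$. On an event of probability at least $1/8$, we have both $U^2\le8\nu$ and $|\epsilon'|\ge c$. On that event,
$$b/W'=b|\epsilon'|/|V|\ge c(\kappa'-\kappa)/\sqrt\nu.$$
Since $\kappa'-\kappa<\nu$, it follows that $\mathrm E\log(1+b/W')\ge c(\kappa'-\kappa)/\sqrt\nu$. By (22), (25) and the feasibility of $W'+b$,
$$D_\kappa(0)\le \mathrm E\rho(W')+b-\mathrm E\log(1+b/W')\le l+Ct^2+(C-c/\sqrt\nu)(\kappa'-\kappa).$$
By (25), the right side is at most $l-t^2$ when $\nu$ is small. Together with Step 2, this proves (b).

*Step 6: failure.* For $\pi\in(0,1)$, put
$$H_\pi=\min_{s\in\mathbb R}\Big\{\frac\pi2(1+s^2)+(1-\pi)\mathrm E(G-s|Z|)_+^2\Big\}.$$
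This is continuous in $\pi$ and strictly larger than $\pi/2$. Each $\kappa\in(0,1/2)$ therefore lies in $(\pi/2,H_\pi)$ for $\pi$ slightly below $2\kappa$. Choose $\pi_1<\dots<\pi_k$ and intervals $[\kappa_j^-,\kappa_j^+]\subset(\pi_j/2,H_{\pi_j})$ that cover $\mathcal K$. For a single point, take $k=1$.

Let $L$ take values in $\{1,\dots,k+1\}$ with $P(L\le j)=\pi_j$, and put $\sigma=\eta^L$ for a small $\eta>0$. Fix $j$, and put $B=\{L\le j\}$ and $t=\eta^{j+1/2}$. The constants below do not depend on $\eta$.

Let $W$ be feasible at $(\kappa_j^-,0)$ with $\mathrm EW=1$. Since $V$ has the sign of $\epsilon$, we have $\mathrm E(VG1_B)\le\sqrt{\pi_j/2}\,\|V\|$. Consequently,
$$\Big(\sqrt{\kappa_j^-}-\sqrt{\pi_j/2}\Big)\|V\|\le M\eta^{j+1}+\|V\|\,\|G1\{W>M\}\|.$$
As $P(W>M)\le1/M$, a large $M$ gives $\|V\|\le C\eta^{j+1}$. The cost of $W$ is $-\mathrm E\log W$. Apply $\log x\le x$ to $|V|/\eta^{j+1}$ on $B$, and to $W$ on $B^c$. This gives
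$$D_{\kappa_j^-}(0)\ge \mathrm E\{1_B\log(\sigma/\eta^{j+1})\}-C.\tag{26}$$

Next let $\hat r$ equal $r_t/\sigma$ on $B$ and $r_t/t$ on $B^c$. As $\eta\to0$, $\hat r$ converges in $L^2$ to $r=N1_B-Z1_{B^c}$, whose boundary (4) is $H_{\pi_j}$. Lemma A1 provides a strictly feasible weight for $r$ at $\kappa_j^+$, bounded away from $0$ and $\infty$. For small $\eta$, the correction in that lemma turns it into a feasible weight $\hat W$ for $\hat r$, with bounds that do not depend on $\eta$.

Put $W=(t/\sigma)\hat W$ on $B$ and $W=\hat W$ on $B^c$. Then $Wr_t=t\hat W\hat r$, so $W$ is feasible at $(\kappa_j^+,t)$, and
$$D_{\kappa_j^+}(t)\le \mathrm E\{1_B\log(\sigma/t)\}+C.\tag{27}$$

The function $D_\kappa(t)$ is nondecreasing in $\kappa$. For every $\kappa\in[\kappa_j^-,\kappa_j^+]$, (26) and (27) therefore give
$$D_\kappa(0)-D_\kappa(t)\ge\frac{\pi_j}2\log\frac1\eta-C.$$
For small $\eta$, this is positive for all $j\le k$, which proves (c). ∎
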